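# A Deterministic Bearing-Only Algorithm for Polynomial-Time Navigation of Nonholonomic Robots in Mazes with Many Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dubins-like vehicle must reach a steady target among finitely many unknown steady obstacles bounded by piecewise analytic Jordan curves. It has a timer but no compass, odometer, or range to the target. It senses, without error, the quadrant containing the target, coarse proximity to the obstacles, and whether it is approaching them. We give one deterministic control law that succeeds in every such maze, in time polynomial in the geometric size and complexity of the maze. The turning radius must be a small absolute fraction of the clearances. The speed may vary within a factor of two, and a small steering disturbance is allowed. The proof shows that every maze acts on the vehicle as a labelled path graph, to which a universal traversal sequence can be applied.

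## 1. Introduction

We study a strategy for reaching a steady target in a planar maze made of any number of obstacles. It consists of three rules:

- **s.1)** Away from the obstacles, keep one of four *courses*: towards the target, clockwise around it, away from it, or counterclockwise around it.
- **s.2)** When an obstacle blocks the course,
  - (a) turn right and follow its boundary;
  - (b) leave it when the accumulated deviation from the course returns to zero.
- **s.3)** From time to time, change the course by a quarter turn, as prescribed by a binary sequence fixed in advance.

We prove that a single sequence, with a single list of waiting times, works in polynomial time for all mazes satisfying the assumptions of Section 2. The start and the target may both lie deep inside the maze.

The rules need little perception. The vehicle recognizes which quadrant of its own frame contains the target. It compares the distance to the obstacles with two thresholds, and knows the sign of the rate of this distance at short range. It does not recognize places, and it never learns whether a change of course has helped.

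The vehicle is of the Dubins car type, so it cannot stop or turn on the spot. We also let its speed and steering be perturbed by unknown signals, so that its pose cannot be recovered by integrating the control.

The starting point is the work of Matveev, Hoy and Savkin [11], which uses the first course only and treats one obstacle. Their deterministic law is proved to succeed when neither the start nor the target is locked in a cave. For the general case they draw the bypass direction at random and prove arrival with probability 1. The bound that their proof gives on the expected number of maneuvers is exponential in the complexity of the obstacle. The present result removes the randomization, the restriction to one obstacle, and the exponential estimate. The price is a timer, a program of course changes, a second distance threshold, and a smaller admissible ratio of turning radius to clearance.

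Rule s.2) comes from the Pledge algorithm [1], and its use with the target bearing follows [11]. The Pledge and Angulus [10] algorithms rely on an absolute direction. The Bug algorithms [9] use the position of the robot, and the algorithm of [13] compares signal intensities. For a point robot that senses contact and the target ray in a polygonal scene with $n$ vertices, Hemmerling [4] obtained $O(n^2)$ straight moves with a compass and $\exp(O(n^2))$ without one. His model of moves differs from ours. We know of no earlier polynomial guarantee for general mazes with bearing-only data and no compass.

The main new observation is that the states of a robot obeying s.1), s.2) form a planar surface, on which paths of adjacent courses cross in one direction only. This resembles Duff's rotated vector fields [3] and the flow lines of Miller and Sheffield [12], though no result about them is used. It follows that the closed paths that can trap the robot are arranged in nested levels, and that a quarter turn moves the robot by exactly one level. The problem thus becomes one of universal traversal sequences, which were introduced in [2] and constructed for rings in [6, 7]. Exact boundary following is provided by the twisting controller [8].

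Sections 2 and 3 state the problem and the results. Section 4 contains the technical facts, and Sections 5 and 6 complete the proofs.

## 2. Problem Setup and the Navigation Strategy

The vehicle has position $\boldsymbol r$ and heading $\theta$, and obeys

$$
\dot{\boldsymbol r}=v(t)(\cos\theta,\sin\theta),\qquad \dot\theta=u+w(t),\qquad |u|\le\bar u,\quad \bar v/2\le v(t)\le\bar v. \tag{1}
$$

Here $u$ is the control, and $v(\cdot)$, $w(\cdot)$ are unknown measurable signals. We put $R:=\bar v/\bar u$.

The target $\mathscr T$ is the origin of the world frame. The maze $D$ is a nonempty finite union of disjoint compact domains. Each is bounded by a Jordan curve made of finitely many regular arcs that are analytic up to their ends. Let $d$ denote the distance to $D$. The *regular margin* $d_\star(D)$ is the supremum of the numbers $\delta$ such that every point with $d<\delta$ has a unique nearest point in $D$. It accounts both for concavities and for gaps between obstacles.

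The controller has one length parameter, the triggering distance $\rho$. Throughout, $\varepsilon\le10^{-3}$ is a sufficiently small absolute constant.

**Assumption 1.** The clearances satisfy $d_\star(D)>2\rho$, $d(\mathscr T)\ge2\rho$, $d(\boldsymbol r(0))\ge2\rho$, and $\|\boldsymbol r(0)\|\ge\rho$.

**Assumption 2.** The turning radius and the disturbance satisfy $R\le\varepsilon\rho$ and $|w(t)|\le\varepsilon\bar u$.

The vehicle senses the quadrant of the target, $\operatorname{sgn}(d-\rho)$, whether $d<2\rho$, and in that case $\operatorname{sgn}\dot d$. These readings are exact.

For $j\in\mathbb Z_4$, let $V_j(\boldsymbol r)$ be the vector $-\boldsymbol r/\|\boldsymbol r\|$ rotated counterclockwise through $j\pi/2$. We call $j$ the *course*. Let $\beta$ be the angle from the heading to $V_j$, counted continuously, with full turns included. Initially $\beta\in(-\pi,\pi]$. The control is

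$$
u=\bar u\times\begin{cases}
\operatorname{sgn}\beta&\text{in mode }\mathfrak A,\\
-1&\text{in mode }\mathfrak B,\text{ until }\dot d\text{ first becomes positive},\\
0.505\operatorname{sgn}(d-\rho)+0.495\operatorname{sgn}\dot d&\text{in the rest of mode }\mathfrak B.
\end{cases} \tag{2}
$$

The second line is the *initial turn* (IT), which may have zero duration. The motion starts in $\mathfrak A$. The switch $\mathfrak A\mapsto\mathfrak B$, called a *hit*, occurs when $\mathfrak A$ is about to take the vehicle into $\{d<\rho\}$. The switch $\mathfrak B\mapsto\mathfrak A$, called an *exit*, occurs when $\beta$ descends to zero after IT. Solutions are understood in Filippov's sense, and the motion stops at $\mathscr T$.

**Remark 1.** Only the sign of $\beta$ is used. It is obtained from one integer counter of the quadrant boundaries crossed by the target bearing.

A *schedule* consists of bits $\sigma_0=0,\sigma_1,\sigma_2,\dots$ and dwell times $\tau_0,\tau_1,\dots$ with $\inf\tau_k>0$. It divides the motion into *phases*. In phase $k$ the course is

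$$
j_k=(k\bmod2)+2\sigma_k. \tag{3}
$$

The timer is started at the beginning of the phase if $j_k\ne0$, and at the first hit of the phase if $j_k=0$. The phase ends at the first instant when one of the following holds:

- **p.1)** The timer shows at least $\tau_k$, and an exit occurs.
- **p.2)** The timer shows at least $2\tau_k$, $j_k\neq0$, the vehicle is in $\mathfrak A$ with $\beta=0$, and either $\dot d=0$ or $d\ge2\rho$.

By (3), $j_{k+1}=j_k\pm1$. The next phase starts in $\mathfrak A$ with $\beta=\pm\pi/2$, respectively.

## 3. Main Results

Let $C:=\{d=\rho\}$, and let $P$ be its total length. Let $\Delta$ be the least radius of a disc centered at $\mathscr T$ that contains $\boldsymbol r(0)$ and $\{d\le2\rho\}$. Let $n$ be the number of connected components of the set where $C$ is parallel or perpendicular to the line of sight to $\mathscr T$. This number is finite. If $C$ consists of $K$ segments and circular arcs, then $n\le4K$. We put

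$$
L:=(n+1)(P+\Delta),\qquad\tau_*:=15L/\bar v.
$$

All constants in $O(\cdot)$ are absolute.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $v(\cdot)$, $w(\cdot)$ be any admissible signals. Under every schedule, $d>\rho-3R$ at all times. Moreover:*

**(i)** *There is an explicit deterministic schedule, depending only on $\rho/\bar v$, under which the vehicle reaches the target in time*
$$O\big((L/\rho)^{4.03}\,L/\bar v\big).$$

**(ii)** *If bounds $\bar n\ge n$ and $\bar L\ge L$ are known, there is an explicit deterministic schedule with arrival time $O(\bar n^{4.03}\bar L/\bar v)$.*

**(iii)** *If $\tau_k\equiv15\bar L/\bar v$ with $\bar L\ge L$, and $\sigma_1,\sigma_2,\dots$ are independent fair bits, the expected arrival time is $O(n^2\bar L/\bar v)$.*

*In (i) and (ii), the exponent $4.03$ can be replaced by $3$ if the bits are found by exhaustive search.*

Here "explicit" means that the bits can be generated in time polynomial in their number.

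The theorem follows from an exact description of the closed-loop behavior. A *chain* of size $m$ has vertices $0,1,\dots,m+1$ and labels $a_1,\dots,a_m\in\{0,1\}$. A bit $\sigma$ moves a walker from a vertex $\ell\ge1$ as follows:

$$
\ell\mapsto\begin{cases}\ell-1&\text{if }\ell=m+1\text{ or }\sigma=a_\ell,\\ \ell+1&\text{otherwise.}\end{cases} \tag{4}
$$

The walk stops at $0$. We call phase $k$ *long* if $\tau_k\ge\tau_*$.

**Theorem 2.** *Under Assumptions 1 and 2, there is a chain of size $m\le2n+1$, determined by $D$, $\mathscr T$ and $\rho$ alone, with the following property. In any motion, every long phase $k$ can be assigned a vertex $\ell_k$ so that:*

**(i)** *$\ell_k=0$ if and only if the target is reached in this phase;*

**(ii)** *if phases $k-1$ and $k$ are both long, then $\ell_k$ is obtained from $\ell_{k-1}$ by (4) with $\sigma=\sigma_k$.*

**Remark 2.** We do not claim that the exponents in Theorem 1 are optimal. We also leave open whether a polynomial bound is possible for a robot that only follows walls and moves straight to the target.

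## 4. Technical Facts Underlying the Proof of Theorem 2

### 4.1 Geometrical Preliminaries

Let $E:=\{d\le\rho\}$, and let $F$ be the closure of its complement. By Assumption 1, $C=\partial E$ consists of disjoint $C^1$-smooth, piecewise analytic Jordan curves, which bound the components of $E$. Their curvature is at most $1/\rho$ in absolute value, so $P\ge2\pi\rho$. Their distance from $\mathscr T$ is at least $\rho$.

Let $c(s)$ be the natural parametrization of $C$ with $E$ on the left. Let $T(s)$ be the unit tangent and $N(s)$ the unit normal pointing into $E$. The map $(s,e)\mapsto c(s)-eN(s)$ is one-to-one for $|e|<\rho$, and its value has $d=\rho+e$.

The integral curves of $V_j$ are called *leaves*. They are rays for even $j$ and circles for odd $j$. Let $b_j(s)$ be the angle from $T(s)$ to $V_j$, modulo $2\pi$. Then

$$
b_{j+1}=b_j+\pi/2,\qquad|b_j'|\le2/\rho. \tag{5}
$$

Over one lap of a component of $C$, the vector $T$ turns through $2\pi$, while $V_j$ has zero total rotation since $\mathscr T\notin E$. So a continuous branch of $b_j$ loses $2\pi$ per lap.

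Near a point $x\ne\mathscr T$, consider the complex map $z\mapsto|x|\log(z/x)$. After a rotation, it gives conformal coordinates $(\xi,\eta)$ in which $V_j$ points along the $\xi$-axis and $V_{j+1}$ along the $\eta$-axis. We call them the *$j$-chart at $x$*.

If $b_j(s)=0$, then in the $j$-chart at $c(s)$ the curve $C$ is locally a graph $\eta=g(\xi)$, with $E$ above it and $b_j=-\arctan g'$. By analyticity, on each side of $0$ the function $g'$ locally has a constant sign or vanishes identically. This gives the following.

**Observation 1.** Let $b_j(s)=0$. The leaf through $c(s)$ enters the interior of $E$ immediately after $c(s)$ if and only if $b_j>0$ immediately after $s$. If $b_j>0$ immediately before $s$, then immediately before $c(s)$ the leaf lies outside $E$ and has $E$ on its left.

### 4.2 Symbolic Paths and their Properties

As in [11], we first study an abstract point. It carries a counter $\beta\ge0$, keeps a fixed course $j$, and starts in $F\setminus\{\mathscr T\}$ with $\beta=0$. It halts at $\mathscr T$, and otherwise obeys these rules:

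- **r.1)** While $\beta=0$, it follows the leaf of $V_j$ as long as this leaf stays in $F$.
- **r.2)** If the leaf enters the interior of $E$ at $c(s)$, then $b_j(s)\in[0,\pi]$. The point stays at $c(s)$ while $\beta$ grows from $0$ to $b_j(s)$.
- **r.3)** It then moves forward along $C$, with $\beta$ equal to a continuous branch of $b_j$, until $\beta$ returns to $0$.

The result is a *symbolic path* (SP). A nontrivial piece r.2) is a *riser*. A *rail* is a maximal arc of the graph of a branch of $b_j$ on which this branch is positive, together with its endpoints. Thus r.3) follows a rail to its end, which we call an *exit point*. This takes at most one lap. There are at most $n$ exit points, since each is the first point of one of the components counted by $n$.

We *draw* the states in the plane. A state with $\beta=0$ is drawn at its position, and a state $(c(s),\beta)$ is drawn at

$$
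c(s)+h(\beta)N(s),\qquad h(\beta):=\frac{\rho\beta}{2(1+\beta)}. \tag{6}
$$

So the counter is shown as depth inside $E$, and different states are drawn at different points. From now on, topological statements about SPs refer to these drawings, while lengths refer to the motion of the position.

A drawn riser has tangent $N$. A drawn rail has a tangent with positive $T$-component. For a given course, the future of an SP is determined by its current drawn point.

**Lemma 3.** *Every SP reaches $\mathscr T$ (only for $j=0$), or escapes to infinity along a ray (only for $j=2$), or becomes periodic. It consists of at most $n+1$ pieces of rails and $n+1$ pieces of leaves, with risers between them, followed in the periodic case by repetitions. A period without exit points is a circle centered at $\mathscr T$, and then $j$ is odd.*

*Proof.* If some exit point is reached twice, the SP is periodic from then on. The first repetition occurs no later than at the $(n+1)$th exit. Otherwise there are at most $n$ exits, and after the last one the point stays on a single leaf. ∎

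A period of an SP is called a *cycle*. It is *even* or *odd* according to its course. The *end* of an SP is $\mathscr T$, infinity, or its cycle.

**Lemma 4.** *Every cycle is a Jordan curve without cusps that encircles $\mathscr T$.*

*Proof.* A minimal period is simple because the current point determines the future.

Let $H$ be the vector $V_j$, taken at the position of the point and rotated through $-\beta$. It varies continuously along the cycle. Let $\delta$ be the angle from $H$ to the tangent of the drawn curve. On leaves, $\delta=0$. On rails, $H=T$ and $|\delta|<\pi/2$. On risers, the angle from $T$ to $H$ lies in $[0,\pi]$, so $|\delta|\le\pi/2$.

Every corner adjoins a leaf or a rail. Hence the jumps of $\delta$ are less than $\pi$ in absolute value, and so they are the exterior angles. It follows that the tangent and $H$ have the same total rotation. By Hopf's theorem [5], this rotation is $\pm2\pi$.

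Since $\beta$ is periodic, the rotation of $H$ equals that of $V_j$, which is $2\pi$ times the winding number of the position around $\mathscr T$. The displacement (6) takes place within $E$ and does not change this number. ∎

The two open components of the complement of a cycle are its *sides*. One is its left side and the other its right side. The one containing $\mathscr T$ is its *inside*.

**Lemma 5.** *Let $\Gamma$ be a cycle of course $j$.*

**(i)** *An SP of course $j+1$ can arrive at $\Gamma$ only from the right side. Whether it arrives at $\Gamma$ or starts on it, it then passes to the left side, at once or after a common riser. For course $j-1$, the same holds with left and right interchanged.*

**(ii)** *An SP of course $j$ or $j+2$ cannot have points on both sides of $\Gamma$.*

*Proof.* Consider an SP of some course $i$ at a point $x\in C$ with $\beta=0$, and put $b:=b_i(x)$. Let $f$ and $a$ be the directions, measured from $T$, in which its future and past branches leave $x$. The rules and (6) give:

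| $b$ | $f$ | $a$ |
|---|---|---|
| $0$ | in $[0,\pi/2)$ | in $(\pi/2,\pi]$ |
| in $(0,\pi)$ | $\pi/2$ | $b+\pi$ |
| $\pi$ | $\pi/2$ or $\pi$ | $2\pi$ |
| in $(\pi,2\pi)$ | $b$ | arrival is impossible |

The directions in $(f,a)$ point to the left of the path, and those in $(a,f+2\pi)$ to its right.

**(i)** Let $p$ and $q$ be SPs of courses $i$ and $i+1$. We check two claims wherever they meet.

- (A) If $p$ passes through the meeting place, the future of $q$ is on the left of $p$, and the past of $q$, if any, is on the right.
- (B) If $q$ passes through it and $p$ starts there, the future of $p$ is on the right of $q$.

If both paths pass through, (A) fixes the cyclic order of the four branches, so $p$ goes from the left of $q$ to its right. Taking $\Gamma$ as $p$ or as $q$ then proves (i).

Outside $E$, the claims hold because $V_{i+1}$ is $V_i$ turned to the left.

Inside $E$, the rails of $p$ and $q$ are disjoint by (5). A riser of $p$ has height $b\le\pi$ and misses the rails of $q$, which lie at heights $b+\pi/2+2\pi\mathbb Z$. A riser of $q$ crosses a rail of $p$ in the direction $N$, that is, from right to left. Two risers that meet have a common foot on $C$.

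It remains to consider a meeting at $x\in C$. Let $b:=b_i(x)$.

For (A), we have $b\in[0,\pi]$; let $f,a$ refer to $p$. If $q$ has a past, then $b\le\pi/2$, and this past has direction $b+3\pi/2\in(a,f+2\pi)$. If both paths take risers, $q$ climbs $\pi/2$ higher than $p$ and so ends up on the left of $p$. In all other cases, the future of $q$ has direction $b+\pi/2\in(f,a)$.

For (B), we have $b\in[-\pi/2,\pi/2]$; let $f,a$ refer to $q$. If both paths take risers, $p$ turns off first, towards increasing $s$, which is to the right of $q$. Otherwise, the future of $p$ has one of these directions:

- $b$, if $b<0$;
- a direction in $[0,\pi/2)$, if $b=0$;
- $\pi/2$, if $b=\pi/2$ and $q$ stays on its leaf.

In each case it belongs to $(a-2\pi,f)$.

**(ii)** An SP of course $j$ that meets $\Gamma$ stays on $\Gamma$.

Now consider two SPs of opposite courses. Their rails are disjoint, and they cannot both have a riser at the same point. A riser of height $b\le\pi$ misses the heights $b+\pi+2\pi\mathbb Z$. So they meet only where $\beta=0$. Near a common point outside $E$, they run along the same leaf.

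Suppose both arrive at $x\in C$. By the table, one of them, $p$, has $b=0$, and the other, $q$, has $b=\pi$. Then $q$ arrives along the common leaf, and so $p$ departs along it. If $p$ also arrives along the leaf, then $q$ departs along it, and the paths coincide near $x$.

Otherwise $p$ arrives along a rail. By Observation 1, $q$ departs along the leaf, whereas the past of $p$ lies in $E$, to the left of the leaf as oriented by $p$. Thus the future of $q$ is on the right of $p$, and the past of $p$ is on the right of $q$.

So wherever the paths separate, each is on the right of the other. An SP of course $j+2$ can therefore reach $\Gamma$ only from the right, and can then leave it only to the right. ∎

**Corollary 1.** *For a cycle $\Gamma$ of course $j$, one of the courses $j\pm1$, denoted $i(\Gamma)$, crosses $\Gamma$ only inwards. The other, $i(\Gamma)+2$, crosses it only outwards. Having crossed, such an SP never returns to $\Gamma$. In particular, cycles of different parity are disjoint.*

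### 4.3 Levels of the Maze

For disjoint cycles, write $\Gamma'\prec\Gamma$ if $\Gamma'$ lies inside $\Gamma$. By Lemma 4, any two disjoint cycles are comparable. A *nest* is a sequence $\Gamma_1\prec\dots\prec\Gamma_\ell$ of cycles of alternating parity. Its even cycles contain distinct exit points, so $\ell\le2n+1$.

The *level* of a cycle is the greatest length of a nest ending with it. Let $m$ be the greatest level. We give $\mathscr T$ level $0$ and infinity level $m+1$.

Small circles around $\mathscr T$ are odd cycles. So a longest nest ending with a given cycle starts with an odd cycle, and the level of a cycle has the parity of its course.

An even cycle consists of parts of $E$ and radial segments between points of $C$. Hence every circle of radius at least $\Delta$ around $\mathscr T$ is an odd cycle enclosing all even cycles. So $m$ is odd, and any odd cycle enclosing all even cycles has level $m$.

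Let $\Gamma$ have course $j$, and let $i=j\pm1$. A point $z\in F\setminus\{\mathscr T\}$ is *$i$-attached* to $\Gamma$ if either $z\in\Gamma$, or both of the following hold:

- $z$ lies on the side of $\Gamma$ into which course $i$ crosses;
- $z$ can be joined to $\Gamma$ by a curve that meets no cycle of the parity of $i$.

In either case, $z$ and $\Gamma$ lie on the same side of every cycle of the parity of $i$.

**Lemma 6.** *Let $\Gamma$ have level $\ell$, and let $p$ be the SP of course $i$ from a point $i$-attached to $\Gamma$. The end of $p$ has level $\ell-1$ if $i=i(\Gamma)$, and level $\ell+1$ if $i=i(\Gamma)+2$.*

*Proof.* Let $i=i(\Gamma)$. By Corollary 1, $p$ ends at $\mathscr T$ or on a cycle $\Gamma'\prec\Gamma$ of the opposite parity. So its end has level at most $\ell-1$. This settles the case $\ell=1$.

For $\ell\ge2$, take a nest $\Gamma_1\prec\dots\prec\Gamma_\ell=\Gamma$. The cycle $\Gamma_{\ell-1}$ has the parity of $i$, and $p$ starts outside it. By Lemma 5(ii), $p$ never gets inside it. So $p$ ends on a cycle $\Gamma'$, and $\Gamma_{\ell-2}\prec\Gamma'$ if $\ell\ge3$. Thus $\Gamma'$ has level at least $\ell-1$.

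Now let $i=i(\Gamma)+2$. Then $p$ ends outside $\Gamma$. If it escapes to infinity, then $i=2$, and by Lemma 5(ii) it starts outside every even cycle. So $\Gamma$ encloses all even cycles, and $\ell=m$, as required.

Otherwise $p$ ends on a cycle $\Gamma'\succ\Gamma$ of some level $k\ge\ell+1$. If $k=2$, then $\ell=1$. If $k\ge3$, take a nest $\Gamma_1\prec\dots\prec\Gamma_k=\Gamma'$. The cycle $\Gamma_{k-2}$ has the parity of $i$, and $p$ ends outside it. So $p$ does not start inside it, whence $\Gamma_{k-2}\prec\Gamma$ and $\ell\ge k-1$. ∎

**Lemma 7.** *The course $i(\Gamma)$ depends only on the level of $\Gamma$.*

*Proof.* Cycles of equal level have equal parity. Suppose that $\Gamma$ and $\widetilde\Gamma$ have level $\ell$, with $i(\Gamma)=i$ and $i(\widetilde\Gamma)=i+2$.

Take $z\in\widetilde\Gamma\cap F$. By Lemma 6, the SP of course $i$ from $z$ ends at level $\ell+1$, and hence outside $\Gamma$. Since course $i$ crosses $\Gamma$ only inwards, $z$ lies strictly outside $\Gamma$.

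By Lemma 5(ii), $\widetilde\Gamma$ then misses the inside of $\Gamma$. This inside is connected and contains $\mathscr T$, so it is contained in the inside of $\widetilde\Gamma$. The symmetric argument gives the opposite inclusion. Hence the two curves coincide, which contradicts $z\notin\Gamma$. ∎

### 4.4 Motion of the Vehicle

We now show that the vehicle reproduces SPs exactly, apart from short transients. In this subsection, a prime on a state variable denotes the derivative with respect to the length of the vehicle's path.

For $|e|\le\rho/2$, where $e:=d-\rho$, let $c(s)$ be the nearest point of $C$, and let $\gamma$ be the angle from $T(s)$ to the heading. At a hit, $\gamma\in[0,\pi]$.

**Lemma 8.** *Let a hit occur at $c(s_0)$ with $\beta=\beta_0$ and $\gamma=\gamma_0$, where $\beta_0+0.7\gamma_0\ge0$. After a transient of length at most $30R\gamma_0$, during which $|e|<3R$, the vehicle moves exactly along $C$. The transient ends with $|s-s_0|\le60R\gamma_0$, on the rail that continues from $(s_0,\beta_0+\gamma_0)$. Mode $\mathfrak B$ ends at the exit point of this rail.*

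*Proof.* In the strip $|e|\le\rho/2$, we have $e'=-\sin\gamma$ and $|s'|\le2$, and $T(s)$ turns at a rate of at most $2/\rho$. Suppose $|u|=\mu\bar u$ with $\mu\in\{1,0.01\}$. By (1) and Assumption 2, $\gamma'$ has the sign of $u$, and $\mu-3\varepsilon\le R|\gamma'|\le2\mu+4\varepsilon$. So

$$
R|\gamma'|\ge0.99\quad(\mu=1),\qquad 0.007\le R|\gamma'|\le0.024\quad(\mu=0.01). \tag{7}
$$

Also $|(\cos\gamma)'|=|\gamma'|\,|e'|$. For the moment, ignore the exit condition.

During IT, $\gamma$ falls from $\gamma_0$ to $0$, and $e$ falls to a value $-e_0$. By (7), $0.99e_0/R\le1-\cos\gamma_0$, so $e_0<3R$.

Next, (2) gives $u=-0.01\bar u$ until $e=0$. At that moment $\gamma=-\gamma_1$, where

$$
1-\cos\gamma_1\le0.024e_0/R\le(1-\cos\gamma_0)/36.
$$

Hence $\sin(\gamma_1/2)\le\frac16\sin(\gamma_0/2)\le\sin(\gamma_0/12)$, and so $\gamma_1\le\gamma_0/6$.

These two steps now repeat with all signs reversed, and so on. The amplitudes satisfy $\gamma_{k+1}\le\gamma_k/6$. The total length is at most

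$$
\sum_{k\ge0}R\Big(\frac{\gamma_k}{0.99}+\frac{\gamma_{k+1}}{0.007}\Big)\le30R\gamma_0,
$$

after which $e=\gamma=0$. No solution leaves this state. Indeed, a nearby nonzero solution, traced backwards, passes through the same steps with growing amplitudes. This also covers the case $\gamma_0=0$.

It remains to exclude a premature exit when $\gamma_0>0$. The sum $\beta+\gamma$ is the angle from $T(s)$ to $V_j(\boldsymbol r)$, and its rate is at most $4/\rho$. During the transient it changes by at most $120\varepsilon\gamma_0\le0.12\gamma_0$. After IT we have $|\gamma|\le\gamma_0/6$, and so

$$
\beta\ge\beta_0+\gamma_0-0.12\gamma_0-\gamma_0/6>\beta_0+0.7\gamma_0\ge0.
$$

By (5), the branch of $b_j$ equal to $\beta_0+\gamma_0\ge0.3\gamma_0$ at $s_0$ also changes by at most $0.12\gamma_0$ for $|s-s_0|\le60R\gamma_0$. So it stays positive there. At the end of the transient, $\beta$ is congruent to this branch modulo $2\pi$ and differs from it by less than $2\pi$. Hence they are equal. ∎

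In mode $\mathfrak A$, the vector $V_j$ turns at a rate of at most $1/\|\boldsymbol r\|$. So while $\|\boldsymbol r\|\ge\rho/2$, the value $|\beta|$ decreases at a rate of at least $0.99/R$ until it vanishes, and then stays zero. For $j=0$, the turning rate of $V_j$ is $|\sin\beta|/\|\boldsymbol r\|$, so $\beta=0$ is maintained up to the target.

A hit with $\beta_0=0$ satisfies the condition of Lemma 8. Therefore, once the vehicle is on an SP, it follows this SP, apart from the transients of Lemma 8, and uses the same exit points.

**Lemma 9.** *Let the course change from $j$ to $i=j\pm1$ at a point $x$ with $\|x\|\ge\rho-2R$.*

**(i)** *After a turn of length at most $2R$, possibly followed by a transient from Lemma 8, the vehicle is on an SP of course $i$.*

**(ii)** *Suppose also that $x$ lies on a cycle $\Gamma$ of course $j$, and that either $x$ is an exit point of this course or $\Gamma$ is a circle. Then the SP from (i) has the same end as the SP of course $i$ from some point $i$-attached to $\Gamma$.*

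*Proof.* We use the square $Q:=[-200R,200R]^2$ in the $j$-chart at $x$. Lengths in $Q$ are distorted by a factor $1+O(\varepsilon)$. The turn has length at most $1.6R$. During it, $\xi$ increases and $\eta$ is monotone. Let $y=(\xi_y,\eta_y)$ be the point where the turn ends or, if it is interrupted by a hit, where the ensuing transient ends.

Suppose first that $d(x)\ge\rho+3R$. Then there is no hit, and the triangle with vertices $x$, $y$ and $z:=(\xi_y,0)$ lies in $F$. So $z$ is on the old SP, and $y$ is on the new SP from $z$. Both claims follow.

Otherwise $\dot d=0$ at $x$, by p.1) and p.2). So $C$ is parallel to the heading at its point nearest to $x$. For small $\varepsilon$, the curvature bound and the injectivity of the normal coordinates imply that $C\cap Q$ is a single graph $\eta=g(\xi)$ spanning $Q$, with $|g|\le4R$ and $|g'|\le0.1$. The set $E\cap Q$ lies on one side of it.

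*Case 1: the turn is towards the wall.* If there is no hit, (i) is clear. Suppose a hit occurs.

For a left turn, the wall is on the left. The chart angle of $T$ is within $0.1$ of $0$, and that of $V_i$ is $\pi/2$. For a right turn, the wall is on the right. The chart angle of $T$, chosen so that $\gamma_0\in[0,\pi]$, is within $0.1$ of $-\pi$, and that of $V_i$ is $-\pi/2$.

In both cases $|\beta_0+\gamma_0-\pi/2|\le0.1$. Hence $\beta_0+0.7\gamma_0\ge\pi/2-0.1-0.3\pi>0$, and Lemma 8 applies. The whole maneuver is shorter than $100R$, so it stays in $Q$. It ends with $\beta=b_i(y)\in(0,\pi)$, which is the top of the riser of course $i$ at $y$. This proves (i).

If $\Gamma$ is a circle, it contains the $\xi$-axis of $Q$, and this axis lies in $F$. With or without a hit, the final state is then on the SP of course $i$ from $(\xi_y,0)\in\Gamma$. If $x$ is an exit point, the hit occurs at once with $\gamma_0=0$, and the vehicle is on the SP of course $i$ from $x\in\Gamma$.

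*Case 2: the turn is away from the wall.* Now $d$ increases during the turn, so there is no hit and (i) holds. If $\Gamma$ is a circle, then $y$ again lies on the SP from $(\xi_y,0)\in\Gamma$.

Let $x$ be an exit point. Then the wall is on the left, and $i=j-1$. After $x$, the position on $\Gamma$ moves along horizontal segments and along the graph of $g$, with $\xi$ increasing and $\beta\le0.1$. So it reaches the line $\xi=\xi_y$ within $Q$.

If $\Gamma$ has a point $z\in Q$ with $\beta=0$ on this line, the SPs of course $i$ from $y$ and from $z$ run down the same free vertical segment. They therefore have the same end.

Otherwise, put $z:=(\xi_y,g(\xi_y))$. Then $\Gamma$ contains a state $(z,\beta_*)$ with $0<\beta_*\le0.1$. Let $I$ be the segment of states $(z,\beta)$ with $0\le\beta\le\beta_*$. Since $|b_{j+1}(z)-\pi/2|\le0.1$, the segment $I$ is the beginning of a riser of course $j+1$. By Lemma 5(i), $z$ lies on the right of $\Gamma$, which is the side into which course $i$ crosses.

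A cycle of course $j+1$ meeting $I$ would climb this riser and meet $\Gamma$, contrary to Corollary 1. A cycle of course $j-1$ cannot meet $I$ either. Indeed, $|b_{j-1}(z)+\pi/2|\le0.1$, so this course has no arrival at $z$, no riser there, and no rail at the heights of $I$.

Thus $z$ is $i$-attached to $\Gamma$, and $y$ lies on the SP of course $i$ from $z$. ∎

**Lemma 10.** *The following claims hold under any schedule.*

**(i)** *After the turn that opens a phase, the vehicle follows an SP, apart from the transients of Lemma 8. In particular, $d>\rho-3R$ at all times.*

**(ii)** *A long phase finishes at the end of this SP, in one of four ways: at $\mathscr T$; at an exit point of its cycle; on its cycle, which is a circle; or on its final ray with $\|\boldsymbol r\|\ge\Delta$.*

**(iii)** *Phases $0,\dots,K$ take total time $O\big(\sum_{k\le K}(\tau_k+\tau_*)\big)$.*

*Proof.* **(i)** The very first turn has length at most $4R$, so by Assumption 1 it is completed without a hit. We continue by induction using Lemma 9, and need only check that $\|x\|\ge\rho-2R$ at each change of course.

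Every phase of course $0$ that has a successor ends on $C$, and so does every occurrence of $\mathfrak B$. There $\|\boldsymbol r\|\ge\rho$. In mode $\mathfrak A$ of the other phases, $\|\boldsymbol r\|$ can decrease only during a turn from course $0$, and then by at most $2R$.

**(ii)** Each transient lengthens the path by at most $90\pi R\le P$. Each piece of a rail has length at most $P$. Once the timer has started, a piece of a leaf that ends on $C$ or at $\mathscr T$ has length at most $2\pi\Delta$. A final ray leaves the disc of radius $\Delta$ within length $\Delta$.

By Lemma 3, the vehicle is therefore at $\mathscr T$, on its cycle, or on its final ray outside this disc after a timed path of length at most

$$
(n+1)(2P+2\pi\Delta)+2R\le7L.
$$

This takes less than $\tau_*$. On a cycle with exit points, successive exits are also less than $\tau_*$ apart. So in that case p.1) ends a long phase before p.2) becomes available.

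Outside the disc, $d\ge2\rho$. On a circle within the disc, a maximum of $d$ is passed in every revolution, which takes less than $\tau_*$. At this maximum, either $\dot d=0$ or $d\ge2\rho$. So in the remaining cases p.2) ends the phase.

**(iii)** The same argument shows that the timed part of any phase lasts at most $2\tau_k+2\tau_*$. An untimed part consists of a turn of length at most $4R$ and a straight run towards $\mathscr T$. Each such run reduces $\|\boldsymbol r\|$ by its own length. So the total length of these runs is at most $\Delta$ plus the length of the rest of the path. The claim follows since $\bar v/2\le v\le\bar v$. ∎

## 5. Proof of Theorem 2

Let $m\le2n+1$ be the greatest level from Subsection 4.3. By Lemma 7, all cycles of level $\ell\in\{1,\dots,m\}$ have a common inward course $i_\ell$. Its parity is opposite to that of $\ell$. We define the label $a_\ell$ by

$$
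i_\ell=\big((\ell+1)\bmod2\big)+2a_\ell.
$$

This chain depends only on $D$, $\mathscr T$ and $\rho$.

For a long phase $k$, let $\ell_k$ be the level of the end of the SP followed in this phase. Claim (i) follows from Lemma 10(ii).

Let phases $k-1$ and $k$ be long, and put $\ell:=\ell_{k-1}\ge1$. If $\ell=m+1$, phase $k-1$ finishes on an outward ray with $\|\boldsymbol r\|\ge\Delta$. Either quarter turn then puts the vehicle on a circle of radius at least $\Delta$. So $\ell_k=m$.

If $\ell\le m$, Lemma 10(ii) shows that the course is changed on a cycle of level $\ell$, in the situation of Lemma 9(ii). By that lemma and Lemma 6, $\ell_k=\ell-1$ if $j_k=i_\ell$, and $\ell_k=\ell+1$ otherwise. The level $\ell$ has the parity of $j_{k-1}$, that is, of $k-1$. So by (3), $j_k=i_\ell$ if and only if $\sigma_k=a_\ell$. This is (4). ∎

## 6. Proof of Theorem 1

The safety claim is contained in Lemma 10(i).

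Call a binary word *$M$-universal* if it brings the walk (4) to $0$ from every vertex of every chain of size at most $M$. We use the following result.

**Theorem (Koucký [7]).** *For every $K\ge3$, one can construct in space $O(\log K)$ a binary word of length $O(K^{4.03})$ with the following property. Take a ring with $K$ vertices, and at each vertex mark its two edges by $0$ and $1$ in either order. The walk that at each step takes the edge marked by the next bit visits all vertices, wherever it starts.*

**Lemma 11.** *On a chain of size $m$, fair random bits bring the walk to $0$ in at most $(m+1)^2$ steps on average. There exist $M$-universal words of length $O(M^3)$, and explicit ones of length $O(M^{4.03})$.*

*Proof.* With fair bits, (4) is the simple random walk reflected at $m+1$. Its mean time to reach $0$ from $\ell$ is $\ell(2m+2-\ell)\le(m+1)^2$.

The second claim follows by the counting argument of [2]. By Markov's inequality, a block of $2(M+1)^2$ random bits fails with probability at most $1/2$, from any vertex. So $2M+1$ blocks fail with probability at most $2^{-2M-1}$. There are fewer than $2^{M+1}(M+1)\le2^{2M+1}$ pairs of a chain and a nonzero starting vertex. Hence some word of this length succeeds for all of them, and it can be found by exhaustive search.

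For the last claim, glue two copies of a chain of size $m\le M$ at the vertex $m+1$. Join the two copies of $0$ through $2(M-m)$ extra vertices, which gives a ring with $2M+3$ vertices. At each copy of $\ell\in\{1,\dots,m\}$, mark the edge towards $\ell-1$ by $a_\ell$. Complete the marking arbitrarily. Until it meets a copy of $0$, the walk on this ring projects onto (4). So Koucký's word for $K=2M+3$ is $M$-universal. ∎

**Proof of (ii).** Take $\tau_k\equiv15\bar L/\bar v$, so that all phases are long. Let $\sigma_1,\sigma_2,\dots$ begin with a $(2\bar n+1)$-universal word. By Theorem 2, the target is reached by the end of this word. Lemmas 10(iii) and 11 give the time bound.

**Proof of (iii).** All phases are long, and $\ell_0$ does not depend on the random bits. By Theorem 2 and Lemma 11, the expected number of phases is at most $1+(2n+2)^2$. It remains to apply Lemma 10(iii).

**Proof of (i).** Build the schedule from stages $p=1,2,\dots$. Stage $p$ consists of the bit $0$ followed by a $2^p$-universal word, and all its dwell times equal $2^p\rho/\bar v$.

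Let $p_*$ be the least $p$ with $2^p\ge15L/\rho$. All phases of stage $p_*$ are long. Also $2^{p_*}\ge2n+1$, since $P\ge2\pi\rho$. Suppose the target has not been reached before this stage. Then its first phase places the vehicle at some vertex of the chain, and by Theorem 2 the universal word brings it to the target.

Since $2^{p_*}\le30L/\rho$, stages $1,\dots,p_*$ contain $O((L/\rho)^{4.03})$ phases, each with dwell time at most $2\tau_*$. Lemma 10(iii) gives the stated bound.

Using the words of length $O(M^3)$ in (i) and (ii) replaces the exponent $4.03$ by $3$. ∎
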